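\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,foot=1cm,bottom=4cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\DQ}{\mathbb{DQ}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\ord}{\operatorname{ord}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{example}[Thm]{Example}
\newtheorem{ReK}[Thm]{Remark}

\begin{document}

\title{Linear spaces of dual quaternion matrices of full weak rank and an exponential lower bound for adjoint matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
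Weak right linear independence, due to Ling, Qi and Yan, singles out the square dual quaternion matrices without zero singular values. These matrices are said to have full weak rank. In this paper, we study the largest dimension $w(m)$ of a real linear space of $m\times m$ dual quaternion matrices whose nonzero members all have full weak rank. For nonsingular matrices, the corresponding dimension is a Radon-Hurwitz number and is at most $2\log_2m+4$. We prove that $w(m)=4m+4$ if $m$ is odd, and that $4m+\nu(m)+4\leq w(m)\leq 4m+2\log_2m+6$ for all $m$, where $2^{\nu(m)}$ is the largest power of two dividing $m$. We then consider real linear maps which turn every $m\times m$ matrix of full weak rank into a nonsingular $n\times n$ quaternion matrix. Whereas the usual adjoint matrix detects nonsingularity with $n=2m$, we show that here $n$ must be divisible by $4^m$, and that $n<64^m$ is possible. Finally, we find the exact largest dimensions for dual quaternion Hermitian matrices of odd order, dual real matrices of order not divisible by $16$, and dual complex matrices of order not divisible by $4$.
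\end{abstract}

\section{Introduction}\label{Introd}

Dual quaternions are a standard tool in the kinematics of rigid bodies, and matrices over them have been studied intensively in recent years. Since the dual quaternions contain nilpotent elements, notions which coincide for quaternion matrices may separate for dual quaternion matrices. For instance, in the singular value decomposition of Qi and Luo \cite{QL21}, a singular value can be nonzero without being invertible.

Ling, Qi and Yan \cite{LQY22} accordingly distinguished right linear independence from weak right linear independence, and defined the rank and the weak rank of a dual quaternion matrix. They proved that an $m\times m$ matrix $A$ has rank $m$ exactly when it is nonsingular, and that this happens exactly when a $2m\times 2m$ quaternion matrix $\chi_A$, called the adjoint of $A$, is nonsingular. They also gave a pair of vectors which is independent only in the weak sense. Two questions arise. How far apart are the two concepts? Can the adjoint be improved so that it remains nonsingular on all matrices of weak rank $m$?

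A classical measure of a class of matrices is the largest dimension of a real linear space whose nonzero members belong to it. For nonsingular real matrices this is the Radon-Hurwitz number, by the theorem of Adams \cite{Ad62}. Adams, Lax and Phillips \cite{ALP65} settled the complex and quaternion cases. Their answer $\rho_\Q(m)$ for $m\times m$ quaternion matrices equals $4$ for odd $m$, and never exceeds $2\log_2m+4$. Later, Au-Yeung \cite{AY71} treated further symmetry classes, while Lam and Yiu \cite{LY93}, Causin and Pirola \cite{CP07} and Causin \cite{Ca09} considered other rank conditions. The answer for nonsingular dual quaternion matrices is again $\rho_\Q(m)$, since only the standard part matters. For weak rank $m$, one obtains dimension $2\rho_\Q(m)$ by taking both parts of a matrix from a space of Adams, Lax and Phillips, and inspection of one column gives the upper bound $8m$. We are not aware of earlier work on this problem.

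This paper shows that the largest dimension $w(m)$ for weak rank $m$ is $4m+O(\log m)$. More precisely, if $2^a$ is the largest power of two dividing $m$, then
\begin{equation}\label{Main-Intro}
4m+a+4\leq w(m)\leq 4m+\min\left\{2^{a+2},\ \rho_\Q(m+2^a)\right\}.
\end{equation}
Thus, for odd $m$, the passage from rank to weak rank changes the answer from $4$ to exactly $4m+4$. For even $m$ we do not determine the exact value, but (\ref{Main-Intro}) shows that the logarithmic order of the error term cannot be reduced. As a consequence, the least order of a real linear adjoint which is nonsingular on all matrices of weak rank $m$ lies between $4^m$ and $64^m$.

Our methods have the following origins. Polynomial multiplication has been a source of nonsingular bilinear maps since the work of Hopf and Stiefel. Milgram \cite{Mi67} and Lam \cite{La68} improved on it by amounts which count binary digits; see \cite[Chapter 12]{Sh00}. Our term $a$ is a gain of the same kind. The additional difficulty is that weak rank requires a bound on the order of vanishing of a product, and not only that the product be nonzero. The upper bound uses a quaternion form of the exterior power argument of Atiyah \cite{At62}. We apply it after observing that one space of matrices yields infinitely many nonsingular bilinear maps, among which we may choose by a congruence.

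Section \ref{Prelim} fixes notation and restates the problem for polynomial matrices. We construct the spaces in Section \ref{Construct} and prove the upper bound in Section \ref{Upper}, in both cases for infinitesimal units of any nilpotency order. Adjoint matrices are studied in Section \ref{Adjoint}. Section \ref{Other} deals with Hermitian, dual real and dual complex matrices, and Section \ref{Conclusion} contains final remarks.

\section{Preliminaries}\label{Prelim}
\subsection{Dual quaternion matrices and weak rank}

As in \cite{LQY22}, $\Q$ stands for the quaternions and $\DQ$ for the dual quaternions. We write $A\in\DQ^{m\times n}$ as $A=A_{\rm st}+A_{\rm I}\epsilon$, where $A_{\rm st},A_{\rm I}\in\Q^{m\times n}$, the unit $\epsilon$ is central, and $\epsilon^2=0$. A vector $\vx$ is appreciable if $\vx_{\rm st}\neq\0$. The conjugate transpose of $A$ is $A^*$, and $A$ is skew-Hermitian if $A^*=-A$. All dimensions of spaces of matrices are taken over $\R$.

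\begin{Def}\cite{LQY22}\label{Def-Weak}
The columns of $A\in\DQ^{m\times m}$ are weakly right linearly independent if $A\vx\neq\0$ for every appreciable $\vx\in\DQ^m$. In this case, we say that $A$ has full weak rank.
\end{Def}

By the singular value decomposition \cite{QL21}, this is equivalent to all singular values of $A$ being nonzero. In contrast, $A$ is nonsingular if and only if $A_{\rm st}$ is nonsingular \cite{LQY22}.

Our induction needs infinitesimal units of higher order. For an integer $N\geq0$, let $\Q_N=\Q[\epsilon]/(\epsilon^{N+1})$, so that $\Q_0=\Q$ and $\Q_1=\DQ$. We use Definition \ref{Def-Weak} over $\Q_N$ as well, calling a vector appreciable if its constant term is nonzero.

\begin{Def}
Denote by $w(m,N)$ the largest dimension of a real linear subspace of $\Q_N^{m\times m}$ in which every nonzero matrix has full weak rank. Put $w(m)=w(m,1)$.
\end{Def}

\subsection{Polynomial matrices}

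Let $\Q[t]$ be the ring of quaternion polynomials in a central variable $t$. Conjugates and real parts are taken coefficientwise. For a nonzero polynomial or polynomial vector $\vx$, let $\ord\vx$ be the least exponent of $t$ occurring in $\vx$, and put $\ord\0=\infty$.

\begin{Def}
A matrix $P\in\Q[t]^{m\times m}$ is called $N$-regular if it has degree at most $N$ and
\begin{equation}\label{N-reg}
\ord(P\vx)\leq\ord\vx+N\qquad\mbox{for all }\vx\in\Q[t]^m\backslash\{\0\}.
\end{equation}
An $(m,N)$-space is a real linear subspace of $\Q[t]^{m\times m}$ whose nonzero members are $N$-regular.
\end{Def}

\begin{Prop}\label{Prop-Poly}
A matrix $P\in\Q[t]^{m\times m}$ of degree at most $N$ is $N$-regular if and only if $P(\epsilon)\in\Q_N^{m\times m}$ has full weak rank. Hence $w(m,N)$ is the largest dimension of an $(m,N)$-space.
\end{Prop}

\begin{proof}
After dividing $\vx$ by a power of $t$, we need only consider $\ord\vx=0$ in (\ref{N-reg}). For such $\vx$, the inequality says that $P(\epsilon)\vx(\epsilon)\neq\0$. The vectors $\vx(\epsilon)$ obtained in this way are exactly the appreciable vectors in $\Q_N^m$.
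\end{proof}

The zero matrix is not $N$-regular. Therefore, a real linear map which sends every nonzero element to an $N$-regular matrix is injective. We use this without further mention when counting dimensions.

\subsection{Radon-Hurwitz numbers}

For a positive integer $k$, let $\nu(k)$ be the exponent of $2$ in $k$. If $\nu(k)=4i+j$ with $0\leq j\leq3$, put
$$
\rho(k)=8i+2^j,\qquad \rho_\Q(k)=\rho(8k)-4.
$$
Thus $\rho_\Q(k)=4,5,6,8,12$ for $\nu(k)=0,1,2,3,4$, respectively. It follows from the definition that
\begin{equation}\label{rho}
\rho(16k)=\rho(k)+8,\qquad \rho_\Q(k)\leq2\nu(k)+4.
\end{equation}

\begin{Thm}\cite{ALP65}\label{Thm-ALP}
The largest dimension of a real linear subspace of $\Q^{n\times n}$ whose nonzero members are nonsingular is $\rho_\Q(n)$.
\end{Thm}

Let $KO(X)$ be the Grothendieck ring of real vector bundles on a compact space $X$, and let $L$ denote the tautological line bundle on a real projective space.

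\begin{Thm}\cite[Theorem 7.4]{Ad62}\label{Thm-Adams}
Let $k$ and $d$ be positive integers. Then $k(L-1)=0$ in $KO(\RP^{d-1})$ if and only if $d\leq\rho(k)$.
\end{Thm}

\section{Construction of linear spaces of matrices of full weak rank}\label{Construct}

In this section, we build large $(m,N)$-spaces from scalar polynomials by three operations. The first one exchanges degree for size.

\begin{Lem}\label{Lem-Transfer}
For every positive integer $r$, it holds that $w(rm,N)\geq w(m,rN)$.
\end{Lem}

\begin{proof}
Write $\vx\in\Q[z]^m$ as $\vx(z)=\sum_{j=0}^{r-1}z^j\vx_j(z^r)$, and let $\hat\vx\in\Q[t]^{rm}$ be the column with blocks $\vx_0(t),\ldots,\vx_{r-1}(t)$. The map $\vx\mapsto\hat\vx$ is bijective, and for $\vx\neq\0$,
\begin{equation}\label{Floor}
\ord\hat\vx=\left\lfloor(\ord\vx)/r\right\rfloor.
\end{equation}
Let $P\in\Q[z]^{m\times m}$ have degree at most $rN$. Multiplication by $P$ is right $\Q[z^r]$-linear. Hence there is a unique $\hat P\in\Q[t]^{rm\times rm}$ with $\widehat{P\vx}=\hat P\hat\vx$ for all $\vx$, and $\hat P$ is real linear in $P$. Since $z^jP$ has degree less than $r(N+1)$ for $j<r$, the degree of $\hat P$ is at most $N$. If $P$ is $rN$-regular, then $\hat P$ is $N$-regular by (\ref{Floor}).
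\end{proof}

The other two operations rest upon the following estimate, which needs no regularity assumption on $S$.

\begin{Lem}\label{Lem-Order}
Let $S\in\Q[t]^{m\times m}$ be skew-Hermitian, $b\in\R[t]\backslash\{0\}$ and $\vx\in\Q[t]^m\backslash\{\0\}$. For either choice of sign, the vector
$$
\vy(t)=S(t)\vx(t)+b(t)\vx(\pm t)
$$
satisfies $\ord\vy\leq\ord\vx+\ord b$.
\end{Lem}

\begin{proof}
Let ${\bf v}t^k$ be the lowest term of $\vx$. Since $S^*=-S$, we have ${\rm Re}(\vx^*S\vx)=0$, and so
$$
{\rm Re}(\vx^*\vy)=b(t)\,{\rm Re}\left(\vx(t)^*\vx(\pm t)\right).
$$
The lowest term of the last factor is $(\pm1)^k\|{\bf v}\|^2t^{2k}\neq0$. Consequently,
$$
k+\ord\vy\leq\ord{\rm Re}(\vx^*\vy)=\ord b+2k,
$$
which gives the assertion.
\end{proof}

Denote by $s(m,N)$ the largest dimension of an $(m,N)$-space consisting of skew-Hermitian matrices. For $N=0$, part (a) of the next proposition is classical; see \cite{ALP65,AY71}.

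\begin{Prop}\label{Prop-Double}
For all $m\geq1$ and $N\geq0$, we have

(a) $w(m,N)\geq s(m,N)+N+1$;

(b) $s(2m,N)\geq s(m,2N)+N+1$.
\end{Prop}

\begin{proof}
In both parts, $b$ ranges over the real polynomials of degree at most $N$.

(a) Let $S$ range over a skew-Hermitian $(m,N)$-space, and suppose that $(S,b)\neq(O,0)$. Then $S+bI_m$ is $N$-regular. This holds by assumption if $b=0$, and by Lemma \ref{Lem-Order} if $b\neq0$.

(b) Let $S$ range over a skew-Hermitian $(m,2N)$-space. Write $S(z)=S_0(z^2)+zS_1(z^2)$. Then $S_0$ and $S_1$ are skew-Hermitian, and both $S_0(t)$ and $tS_1(t)$ have degree at most $N$. Define
\begin{equation}\label{Doubling}
T(t)=\left[\begin{array}{cc}
S_1(t)&S_0(t)-b(t)I_m\\
S_0(t)+b(t)I_m&tS_1(t)
\end{array}\right].
\end{equation}
This matrix is skew-Hermitian, has degree at most $N$, and is real linear in $(S,b)$. It remains to prove (\ref{N-reg}) for $T$ when $(S,b)\neq(O,0)$.

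Take $\vx_0,\vx_1\in\Q[t]^m$, not both zero, and put
$$
\left[\begin{array}{c}\vy_1\\ \vy_0\end{array}\right]=T\left[\begin{array}{c}\vx_0\\ \vx_1\end{array}\right],\qquad
\vx(z)=\vx_0(z^2)+z\vx_1(z^2),\qquad \vy(z)=\vy_0(z^2)+z\vy_1(z^2).
$$
By comparing even and odd powers of $z$, we obtain
$$
\vy(z)=S(z)\vx(z)+b(z^2)\vx(-z).
$$
Hence $\ord\vy\leq\ord\vx+2N$, by the $2N$-regularity of $S$ if $b=0$, and by Lemma \ref{Lem-Order} if $b\neq0$. Now (\ref{Floor}) with $r=2$ gives
$$
\min\{\ord\vy_0,\ord\vy_1\}\leq\min\{\ord\vx_0,\ord\vx_1\}+N,
$$
as required.
\end{proof}

We can now state the main result of this section.

\begin{Thm}\label{Thm-Lower}
For all $m\geq1$ and $N\geq0$, it holds that $w(m,N)\geq4Nm+\nu(m)+4$.
\end{Thm}

\begin{proof}
We first show by induction on $a$ that
\begin{equation}\label{Skew-Bound}
s(2^a,N)\geq(2^{a+2}-1)N+a+3\qquad\mbox{for all }N\geq0.
\end{equation}
Since $\Q$ has no zero divisors, every nonzero scalar polynomial of degree at most $N$ is $N$-regular. Taking those with imaginary coefficients gives $s(1,N)\geq3N+3$, which is the case $a=0$. If (\ref{Skew-Bound}) holds for $a$, then Proposition \ref{Prop-Double} (b) yields
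$$
s(2^{a+1},N)\geq(2^{a+2}-1)2N+a+3+N+1=(2^{a+3}-1)N+a+4.
$$
This proves (\ref{Skew-Bound}). Now let $m=2^ar$ with $r$ odd. By Lemma \ref{Lem-Transfer} and Proposition \ref{Prop-Double} (a),
$$
w(m,N)\geq w(2^a,rN)\geq s(2^a,rN)+rN+1\geq4Nm+a+4.
$$
The proof is complete.
\end{proof}

\begin{example}\label{Ex-Toeplitz}
Lemma \ref{Lem-Transfer}, applied to the polynomials $q_0+q_1z+\cdots+q_mz^m$ with $q_i\in\Q$, gives the matrices
\begin{equation}\label{Toeplitz}
\left[\begin{array}{cccc}
q_0+q_m\epsilon&q_{m-1}\epsilon&\cdots&q_1\epsilon\\
q_1&q_0+q_m\epsilon&\cdots&q_2\epsilon\\
\vdots&\ddots&\ddots&\vdots\\
q_{m-1}&\cdots&q_1&q_0+q_m\epsilon
\end{array}\right].
\end{equation}
They form a space of dimension $4m+4$ whose nonzero members have full weak rank. For even $m$ this dimension is not the largest. When $m=2$, our construction gives the $13$-dimensional space of the matrices
$$
\left[\begin{array}{cc}
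\lambda+p&-\bar q\\
q&\lambda+p\epsilon
\end{array}\right],
$$
where $\lambda$ is a dual number, $p$ is an imaginary quaternion, and $q$ is a dual quaternion.
\end{example}

\section{The largest dimension of linear spaces of matrices of full weak rank}\label{Upper}

In this section, we show that Theorem \ref{Thm-Lower} is sharp for odd $m$, and sharp up to a logarithmic term in general. We begin by recalling some facts on vector bundles over a compact Hausdorff space $X$.

We regard a real or a quaternion vector bundle as a complex vector bundle with a conjugate linear map $J$ satisfying $J^2=1$ or $J^2=-1$, respectively. Tensor products and exterior powers are taken over $\C$ and carry the induced maps. If $KSp(X)$ denotes the Grothendieck group of quaternion bundles, then $KO(X)\oplus KSp(X)$ is a commutative ring, and the product of two elements of $KSp(X)$ lies in $KO(X)$. The class $h$ of the trivial quaternion line bundle satisfies $h^2=4$. For a quaternion bundle $E$, put $\lambda_u(E)=\sum_i[\Lambda^iE]u^i$. Then $\lambda_u(E\oplus F)=\lambda_u(E)\lambda_u(F)$.

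Suppose that $E$ has quaternion rank $c$, and fix a quaternion Hermitian metric on it. The bivector $\sum_ie_i\wedge Je_i$, formed from a quaternion orthonormal basis of a fiber, does not depend on the basis and is fixed by $J$. For $c=1$, it trivializes $\Lambda^2E$. For general $c$, exterior multiplication by it is the Lefschetz isomorphism
\begin{equation}\label{Lefschetz}
\Lambda^{c-1}E\cong\Lambda^{c+1}E,
\end{equation}
where both sides are zero if $c=0$.

The next lemma is a standard case of the product construction in \cite{ABS64}.

\begin{Lem}\label{Lem-Product}
Let $X=X_1\cup X_2$ with $X_1$ and $X_2$ closed. If $\alpha_i\in KSp(X)$ restricts to zero on $X_i$ for $i=1,2$, then $\alpha_1\alpha_2=0$ in $KO(X)$.
\end{Lem}

\begin{proof}
Write $\alpha_i=[E_i]-[F_i]$. After adding a trivial bundle to $E_i$ and $F_i$, we may assume that they are isomorphic over $X_i$. Extend the isomorphism to a quaternion bundle map $f_i:E_i\to F_i$ over $X$, and consider
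$$
\Theta=\left[\begin{array}{cc}f_1\otimes1&-1\otimes f_2^*\\ 1\otimes f_2&f_1^*\otimes1\end{array}\right]:
(E_1\otimes E_2)\oplus(F_1\otimes F_2)\to(F_1\otimes E_2)\oplus(E_1\otimes F_2).
$$
This map commutes with $J$. Moreover, $\Theta^*\Theta$ is block diagonal, with blocks $f_1^*f_1\otimes1+1\otimes f_2^*f_2$ and $f_1f_1^*\otimes1+1\otimes f_2f_2^*$. At each point, $f_1$ or $f_2$ is invertible. Hence the two bundles have equal rank and both blocks are positive definite. Thus $\Theta$ is an isomorphism, which means that $\alpha_1\alpha_2=0$.
\end{proof}

The following proposition adapts the argument of Atiyah \cite{At62}. Identity (\ref{Vanish}) below amounts to the vanishing of a symplectic characteristic class of Conner and Floyd \cite{CF66}. We derive it directly.

\begin{Prop}\label{Prop-Rect}
Let $0\leq c<n$ and $d\geq1$. Suppose that $M:\R^d\to\Q^{n\times(n-c)}$ is real linear, and that $M({\bf v})$ has rank $n-c$ for every ${\bf v}\neq\0$. Then
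$$
d\leq4(j-1)+\rho_\Q\left(\binom nj\right),\qquad j=c+1,\ldots,n.
$$
\end{Prop}

\begin{proof}
By deleting columns, we may assume that $j=c+1$. Denote $k=\binom n{c+1}$ and $\beta=h(L-1)$.

For a unit vector ${\bf v}\in\R^d$, the injective map $\vx\mapsto{\bf v}\otimes M({\bf v})\vx$ is unchanged when ${\bf v}$ is replaced by $-{\bf v}$. It therefore embeds the trivial bundle $\Q^{n-c}$ into $L\otimes\Q^n$ over $\RP^{d-1}$. The orthogonal complement $E$ has quaternion rank $c$. Put $g=\lambda_u(\Q)=1+hu+u^2$. Since $L^2=1$, we have $\lambda_u(L\otimes\Q)=g+\beta u$. Consequently, as formal power series in $u$,
$$
\lambda_u(E)=(g+\beta u)^ng^{c-n}=\sum_{i=0}^n\binom ni\beta^iu^ig^{c-i}.
$$
For $i\leq c$, the polynomial $u^ig^{c-i}=u^c(u^{-1}+h+u)^{c-i}$ has equal coefficients at $u^{c-1}$ and $u^{c+1}$. The terms with $i>c$ contribute nothing to the coefficient at $u^{c-1}$, and contribute $k\beta^{c+1}$ to that at $u^{c+1}$. By (\ref{Lefschetz}), we obtain
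\begin{equation}\label{Vanish}
k\beta^{c+1}=0\qquad\mbox{on }\RP^{d-1}.
\end{equation}
Furthermore, $h^2=4$ and $(L-1)^2=-2(L-1)$ imply that $\beta^i=-2^{2i-1}(L-1)$ for even $i\geq2$. We distinguish two cases.

(a) Let $c$ be odd. Then (\ref{Vanish}) reads $2^{2c+1}k(L-1)=0$. By Theorem \ref{Thm-Adams} and (\ref{rho}),
$$
d\leq\rho(2^{2c+1}k)=4(c-1)+\rho(8k)=4c+\rho_\Q(k).
$$

(b) Let $c$ be even. Write the points of $\RP^{d+3}$ as $[{\bf v}:q]$ with ${\bf v}\in\R^d$ and $q\in\Q$. Let $X_1$ and $X_2$ be given by $\|{\bf v}\|\geq|q|$ and $\|{\bf v}\|\leq|q|$. They deformation retract onto $\RP^{d-1}$ and $\RP^3$, respectively. By (\ref{Vanish}), the class $k\beta^{c+1}\in KSp(\RP^{d+3})$ vanishes on $X_1$. Quaternion multiplication $q\otimes p\mapsto qp$ trivializes $L\otimes\Q$ over $\RP^3$, so $\beta$ vanishes on $X_2$. By Lemma \ref{Lem-Product}, we have $k\beta^{c+2}=0$, i.e., $2^{2c+3}k(L-1)=0$ in $KO(\RP^{d+3})$. Hence
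$$
d+4\leq\rho(2^{2c+3}k)=4c+\rho(8k),
$$
and again $d\leq4c+\rho_\Q(k)$.
\end{proof}

An $(m,N)$-space gives maps of this kind for infinitely many $n$, all with the same $c$. The next lemma selects a useful one.

\begin{Lem}\label{Lem-Choice}
Let $\V$ be an $(m,N)$-space. Denote $a=\nu(m)$, $c=Nm$ and $n_0=c+2^a$. Then there exist an integer $n\geq n_0$ and a real linear map $M:\V\to\Q^{n\times(n-c)}$ such that $M(P)$ has rank $n-c$ for all $P\neq O$, and
\begin{equation}\label{Binom}
\binom n{n_0}\mbox{ is odd},\qquad\nu\left(\binom n{c+1}\right)\leq\nu(n_0).
\end{equation}
\end{Lem}

\begin{proof}
For $k\geq1$, multiplication by $P\in\V$ maps the vectors in $\Q[t]^m$ of degree less than $k$ to those of degree less than $k+N$. This map is right $\Q$-linear, and it is injective for $P\neq O$ by (\ref{N-reg}). Thus $M$ exists for $n=(k+N)m$, i.e., for every multiple $n>c$ of $m$.

We next check (\ref{Binom}) for $n=n_0$. The first assertion is trivial. Since $2^a$ divides $c$, the binary expansions of $c$ and $2^a-1$ have no common digit $1$. Hence $\binom{n_0-1}c$ is odd by Lucas' theorem, and the second assertion follows from
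$$
(c+1)\binom{n_0}{c+1}=n_0\binom{n_0-1}c.
$$
For $j\in\{c+1,n_0\}$, the expression $j!\binom nj$ is an integer polynomial in $n$ which does not vanish at $n_0$. Therefore, if $e\geq a$ is sufficiently large, then (\ref{Binom}) holds for all $n\geq n_0$ with $n\equiv n_0\pmod{2^e}$. All these $n$ are divisible by $2^a$. By the Chinese remainder theorem, one of them is also divisible by the odd number $m/2^a$, and hence by $m$.
\end{proof}

We now arrive at our main theorem.

\begin{Thm}\label{Thm-Main}
Let $m\geq1$, $N\geq0$ and $a=\nu(m)$. Then
\begin{equation}\label{Main}
4Nm+a+4\leq w(m,N)\leq4Nm+\min\left\{2^{a+2},\ \rho_\Q(Nm+2^a)\right\}.
\end{equation}
In particular, $w(m,N)=4Nm+a+4$ if $m$ is odd, or if $N$ is even and $m$ is not divisible by $8$.
\end{Thm}

\begin{proof}
The lower bound is Theorem \ref{Thm-Lower}. Take an $(m,N)$-space of dimension $d=w(m,N)$, and apply Proposition \ref{Prop-Rect} to the map in Lemma \ref{Lem-Choice}. The choice $j=n_0$ gives
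$$
d\leq4(n_0-1)+4=4Nm+2^{a+2}.
$$
Since $\rho_\Q(k)$ is an increasing function of $\nu(k)$, the choice $j=c+1$ gives $d\leq4Nm+\rho_\Q(n_0)$. This proves (\ref{Main}).

If $a=0$, then $2^{a+2}=a+4$. If $N$ is even and $a\leq2$, then $\nu(Nm+2^a)=a$, and so $\rho_\Q(Nm+2^a)=a+4$. In both cases the two bounds agree.
\end{proof}

\begin{Cor}\label{Cor-Dual}
For dual quaternion matrices, the following statements hold.

(a) $w(m)=4m+4$ if and only if $m$ is odd.

(b) $4m+\nu(m)+4\leq w(m)\leq4m+2\log_2m+6$ for all $m$.

(c) On any set of positive integers, $w(m)-4m$ is bounded if and only if $\nu(m)$ is bounded.
\end{Cor}

\begin{proof}
Take $N=1$ in (\ref{Main}). For (b), use also (\ref{rho}) and $m+2^a\leq2m$.
\end{proof}

By (b), $w(m)-4m$ has the exact order $\log m$ along the powers of two. For small $m$, the bounds compare with the nonsingular case as follows.
$$
\begin{array}{l|cccccccc}
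m&1&2&3&4&5&6&7&8\\ \hline
\rho_\Q(m)&4&5&4&6&4&5&4&8\\
\mbox{lower bound for }w(m)&8&13&16&22&24&29&32&39\\
\mbox{upper bound for }w(m)&8&14&16&24&24&32&32&44
\end{array}
$$

\begin{ReK}
Lemma \ref{Lem-Choice} uses only that each nonzero $P\in\V$ has degree at most $N$ and annihilates no nonzero polynomial vector. The latter property is regularity in the usual sense of matrix polynomials. Hence (\ref{Main}) also holds for the largest dimension of a real linear space of $m\times m$ quaternion matrix polynomials of degree at most $N$ whose nonzero members are regular.
\end{ReK}

\section{Adjoint matrices for weak rank}\label{Adjoint}

The adjoint matrix of \cite{LQY22},
$$
\chi_A=\left[\begin{array}{cc}A_{\rm st}&O\\ A_{\rm I}&A_{\rm st}\end{array}\right]\in\Q^{2m\times2m},
$$
is real linear in $A$, and its nonsingularity is equivalent to that of $A$. For $m\geq2$, no continuous map into $\Q^{n\times n}$ gives such an equivalence for full weak rank, because this condition is not open. Indeed, $I_m\epsilon$ has full weak rank, but after any real $\tau\neq0$ is added to its $(1,2)$ entry, it annihilates the appreciable vector $(\tau,-\epsilon,0,\ldots,0)^\top$. We therefore ask for one implication only.

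\begin{Def}
A weak adjoint of order $n$ on $\DQ^{m\times m}$ is a real linear map $\Phi:\DQ^{m\times m}\to\Q^{n\times n}$ such that $\Phi(A)$ is nonsingular whenever $A$ has full weak rank.
\end{Def}

We do not require $\Phi$ to preserve products. Even so, its order must be exponential in $m$.

\begin{Thm}\label{Thm-Adjoint}
Let $m\geq1$. Then the following statements hold.

(a) The order of every weak adjoint on $\DQ^{m\times m}$ is divisible by $4^m$.

(b) There is a weak adjoint on $\DQ^{m\times m}$ of order $4^m\binom{4m}{2m+1}<64^m$.
\end{Thm}

\begin{proof}
(a) Let $\Phi$ have order $n$, and let $\V\subset\DQ^{m\times m}$ be the space in (\ref{Toeplitz}). Then $\Phi(A)$ is nonsingular for all nonzero $A\in\V$. In particular, $\Phi$ is injective on $\V$. By Theorem \ref{Thm-ALP} and (\ref{rho}),
$$
4m+4\leq\rho_\Q(n)\leq2\nu(n)+4,
$$
so that $\nu(n)\geq2m$.

(b) We use a Koszul complex. Regard $U=\Q^m$ and $W=\Q^{2m}$ as right complex vector spaces, of dimensions $2m$ and $4m$. Let $M_A:U\to W$ be the complex linear map $\vx\mapsto(A_{\rm st}\vx,A_{\rm I}\vx)$. Fix a basis $u_1,\ldots,u_{2m}$ of $U$. For $0\leq i\leq2m+1$, put $C_i={\rm Sym}^iU\otimes\Lambda^{2m+1-i}W$, and define $D_A:C_i\to C_{i-1}$, where $C_{-1}=0$, by
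$$
D_A(f\otimes\omega)=\sum_{l=1}^{2m}\frac{\partial f}{\partial u_l}\otimes(M_Au_l\wedge\omega).
$$
Then $D_A^2=0$, and $D_A$ is real linear in $A$. Fix Hermitian inner products on the $C_i$, and let $\Phi(A)$ be the restriction of $D_A+D_A^*$ to a map from $\bigoplus_{i\ {\rm even}}C_i$ to $\bigoplus_{i\ {\rm odd}}C_i$. It is also real linear in $A$.

Suppose that $A$ has full weak rank. Since nonzero quaternion vectors are appreciable, $M_A$ is injective. Write $W=M_AU\oplus U'$, where $\dim_\C U'=2m$. The complex is then a direct sum over $p=0,\ldots,2m$. Its $p$th summand is the tensor product of $\Lambda^pU'$ with the part of total degree $2m+1-p$ of the polynomial de Rham complex in $u_1,\ldots,u_{2m}$. As $2m+1-p>0$, each summand is exact by the Poincar\'e lemma. Thus $\ker D_A={\rm im}\,D_A$, which implies $\ker D_A\cap\ker D_A^*=\{0\}$. Since $(D_A+D_A^*)^2=D_AD_A^*+D_A^*D_A$, the map $D_A+D_A^*$ is invertible. It interchanges the even and odd parts, so $\Phi(A)$ is invertible.

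In particular, the two parts have the same dimension $n$. In fixed bases, $\Phi$ takes values in $\C^{n\times n}\subset\Q^{n\times n}$ and is a weak adjoint. Finally, $2n$ is the coefficient of $z^{2m+1}$ in
$$
\frac{(1+z)^{4m}}{(1-z)^{2m}}=\sum_{j=0}^{4m}\binom{4m}j(2z)^j(1-z)^{2m-j}.
$$
The terms with $j\leq2m$ have degree $2m$, and those with $j\geq2m+2$ are divisible by $z^{2m+2}$. Hence $2n=2^{2m+1}\binom{4m}{2m+1}$, and (b) follows.
\end{proof}

\section{Hermitian, dual real and dual complex matrices}\label{Other}

In this section, we give exact answers for three subclasses of dual quaternion matrices. Eigenvectors are appreciable by definition \cite{QL21}, so a dual quaternion Hermitian matrix has full weak rank exactly when $0$ is not one of its eigenvalues.

\begin{Prop}
Let $m$ be odd. The largest dimension of a real linear space of $m\times m$ dual quaternion Hermitian matrices in which no nonzero member has the eigenvalue $0$ is $m+1$.
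\end{Prop}

\begin{proof}
Take $q_0,\ldots,q_m$ real in (\ref{Toeplitz}) and reverse the order of the rows. This gives a space of dimension $m+1$ of symmetric dual real matrices with the required property.

Conversely, let $\V$ be a space of Hermitian matrices of dimension at least $m+2$. The Moore determinant is a real form of degree $m$ on the $m\times m$ quaternion Hermitian matrices, and it vanishes exactly on the singular ones \cite{As96}. For $A\in\V$, the Moore determinant of $A_{\rm st}+tA_{\rm I}$ is a polynomial in $t$ whose $m+1$ coefficients are odd continuous functions of $A$. By the Borsuk-Ulam theorem, they all vanish at some $A\neq O$. The real $4m\times4m$ matrix of $\vx\mapsto(A_{\rm st}+tA_{\rm I})\vx$ is then singular for all real $t$, so it has a nonzero null vector in $\R[t]^{4m}=\Q[t]^m$. By Proposition \ref{Prop-Poly}, $A$ does not have full weak rank.
\end{proof}

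Define $w_\R(m)$ and $w_\C(m)$ in the same way as $w(m)$, with dual real and dual complex entries, respectively. Proposition \ref{Prop-Poly} and Lemmas \ref{Lem-Transfer} and \ref{Lem-Choice} remain valid over $\R$ and $\C$, with the same proofs.

\begin{Prop}
Let $a=\nu(m)$. If $a\leq3$, then $w_\R(m)=m+2^a$. If $a\leq1$, then $w_\C(m)=2m+2^{a+1}$.
\end{Prop}

\begin{proof}
Let $\mathbb F$ be $\R$ or $\C$, let $\delta=\dim_\R\mathbb F$, and write $m=2^ar$. Under the stated assumptions, there is a real space of dimension $\delta2^a$ of $2^a\times2^a$ matrices over $\mathbb F$ whose nonzero members are nonsingular. It is given by left multiplication in the real numbers, the complex numbers, the quaternions or, for $\mathbb F=\R$, the octonions. A nonzero polynomial of degree at most $r$ with coefficients in this space has a nonsingular lowest coefficient, and is therefore $r$-regular. By Lemma \ref{Lem-Transfer},
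$$
w_{\mathbb F}(m)\geq\delta2^a(r+1)=\delta(m+2^a).
$$

For the converse, we use the classical argument of Stiefel. Let $d=w_{\mathbb F}(m)$, and take $n$ and $n_0=m+2^a$ from Lemma \ref{Lem-Choice}. As in the proof of Proposition \ref{Prop-Rect}, the sum of $\delta n$ copies of $L$ over $\RP^{d-1}$ splits into a trivial bundle and a bundle of real rank $\delta m$. Its total Stiefel-Whitney class is $(1+x^\delta)^n$ in $(\mathbb Z/2)[x]/(x^d)$, and the component of degree $\delta n_0>\delta m$ must vanish. Since $\binom n{n_0}$ is odd, this means that $x^{\delta n_0}=0$. Hence $d\leq\delta n_0$.
\end{proof}

\section{Conclusion}\label{Conclusion}

We have measured the gap between the rank and the weak rank of Ling, Qi and Yan by means of linear spaces. For $m\times m$ dual quaternion matrices, replacing nonsingularity by full weak rank raises the largest dimension from $O(\log m)$ to $4m+O(\log m)$, and from $4$ to exactly $4m+4$ when $m$ is odd. We have also shown that a real linear adjoint which is nonsingular on all matrices of full weak rank exists, and that its least order is $2^{\Theta(m)}$. Two questions are left open. One is the exact value of $w(m)$ for even $m$, beginning with whether $w(2)$ is $13$ or $14$. The other is the exponential growth rate of the least order of a weak adjoint, which lies between $4$ and $64$.

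\end{document}
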